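# Nonparametric Prediction With Regressors Generated in the Same Sample: An Exact Bandwidth Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step predictors first estimate an unobserved regressor, such as an expected bond yield, and then smooth the response against the fitted values. We study a scalar regressor generated from $d$ instruments by a local linear smoother with bandwidth $g$. A Nadaraya–Watson or local linear smoother with bandwidth $h$ is then applied to the same $n$ observations. The series is bounded, stationary and strongly mixing at a sufficiently fast algebraic rate. Its densities, the kernels and the relevant level set of the regressor satisfy regularity conditions, and $h$ and $g^d$ lie between $n^{\theta-1}$ and $n^{-\theta}$ for some $\theta>0$.

We prove pointwise consistency in probability whenever $n\{h+g+(ng^d)^{-1/2}\}^3\to\infty$. This condition is also necessary if the regression on the instruments is not constant on the level set. For $d\ge2$ it always holds, even when the first-step error is far larger than $h$. For $d=1$ it fails only if $g\asymp n^{-1/3}$ and $h=O(g)$ along a subsequence. Where $g^d/h$ or $1/(ng^{d+2})$ is polynomially small, convergence is quasi complete and uniform in both bandwidths.

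*Keywords:* Prediction; Generated regressors; Strong mixing; Bandwidth choice

*JEL:* C14; C22; C53

## 1. Introduction and Motivation

A useful predictor is often unavailable when the forecast has to be made. Scholz, Sperlich and Nielsen (2016) meet this problem when they forecast stock returns from the bond yield of the same year. They predict the yield by local linear smoothing and insert the fitted values in a second smoother, using one time series for both steps.

Their Theorem 3.7, which builds on Sperlich (2009), gives quasi complete consistency under algebraic strong mixing. It models each generated value as the true one plus a bias and an *independent* error. In our notation it also requires $g^2/h\to0$, $ng^dh\to\infty$ and, through their condition (11), polynomial growth of $(ng^d)^2h^3$. The errors of a smoother are not independent, however, since fitted values at neighbouring instruments use nearly the same observations.

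Other work admits such errors but restricts their size or roughness. Mammen et al. (2012) derive stochastic expansions for independent data under an entropy condition and a first-step error that is uniformly $o_P(h)$. Wu et al. (2026) study debiased estimators with a separate first-step sample, and their local smoothing results also require an error of order $o_P(h)$. Escanciano et al. (2014) obtain results uniform in the bandwidth, which Escanciano (2020) extends to absolutely regular series. There the generated regressor must belong to a class of small entropy, and the regression must be smooth for every member of that class. Conrad and Mammen (2008) treat latent covariates in time series by an iterative method.

We analyse the two-step smoother itself, with no independent errors, no sample splitting and no conditions on the realised first step. Let $\sigma=(ng^d)^{-1/2}$ be the order of the first-step standard deviation. Under the assumptions of Section 3, consistency holds if
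$$n(h+g+\sigma)^3\to\infty .$$
It fails otherwise, provided the regression on the instruments varies on the level set of the regressor. Both the bias and the noise of the first step may therefore exceed $h$ by a power of $n$. To our knowledge, neither this criterion nor the failure at $g\asymp n^{-1/3}$ has been established before, even for independent data.

This has a price. We fix the first-step method, impose regularity conditions on the instruments, and need a mixing exponent that is finite but not made explicit. The result concerns consistency and does not replace the expansions cited above where those apply.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives two examples. Section 5 concludes, and the proofs are in the Appendix.

## 2. The prediction framework

We observe $Z_j=(W_j,B_j,Y_j)$, $j=1,\dots,n$, from a strictly stationary series. One may think of $Y_j$ as a stock return, $B_j$ as a bond yield and $W_j\in I=[0,1]^d$ as lagged instruments with density $f$. Put
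$$p(w)=E(B_0\mid W_0=w),\qquad v(w)=\operatorname{var}(B_0\mid W_0=w),\qquad \mu(w)=E(Y_0\mid W_0=w),$$
and $\zeta_j=B_j-p(W_j)$. The unobserved regressor is $X_j=p(W_j)$.

Fix $x$ and let $\Sigma=\{w\in I:p(w)=x\}$. With $\mathcal H$ denoting surface measure (counting measure if $d=1$), the target is
$$m(x)=E(Y_0\mid X_0=x)=\frac{J(\mu)}{J(1)},\qquad J(\psi)=\int_\Sigma\frac{\psi f}{|\nabla p|}\,d\mathcal H. \tag{1}$$
Under our assumptions this is the limit of $E(Y_0\mid |X_0-x|\le r)$ as $r\to0$.

For the first step take a kernel $L$, and let $N=ng^d$ and $U(u)=(1,u^\top)^\top$. Define
$$\hat M(w)=\frac1N\sum_j(LUU^\top)\Big(\frac{W_j-w}g\Big),\qquad \hat\omega(w,y)=e_1^\top\hat M(w)^{-1}(LU)\Big(\frac{y-w}g\Big).$$
The local linear fit and the generated regressor are
$$\hat p(w)=\frac1N\sum_j\hat\omega(w,W_j)B_j,\qquad \hat X_j=\hat p(W_j).$$

For the second step take a kernel $K$. Write $\kappa_h(u)=\kappa(u/h)/h$ for any function $\kappa$, and consider
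$$T=\frac1n\sum_jV_j\,\kappa_h(\hat X_j-x),\qquad V_j\equiv1\ \text{ or }\ V_j=Y_j. \tag{2}$$
For $\kappa(u)=u^kK(u)$, call this statistic $s_k$ if $V=1$ and $r_k$ if $V=Y$. Then
$$\hat m_{NW}(x)=\frac{r_0}{s_0},\qquad \hat m_{LL}(x)=\frac{r_0s_2-r_1s_1}{s_0s_2-s_1^2}.$$
Undefined estimators are set to zero.

## 3. Mathematical justification

We make five assumptions.

**(A1)** $B_0$ and $Y_0$ are bounded, and the strong mixing coefficients of $(Z_j)$ satisfy $\alpha(k)=O(k^{-a})$.

**(A2)** On $I$, the functions $f,v,\mu$ are continuous, $f>0$, and $p$ is continuously differentiable. The conditional density of $B_0$ given $W_0$ exists and is uniformly bounded.

**(A3)** There is a constant $C$ such that $P(|W_0-w|\le r\mid W_k,B_k)\le Cr$ almost surely, for all $k\ge1$, $w\in I$ and $r>0$.

**(A4)** $\nabla p\neq0$ on $\Sigma$, $\mathcal H(\Sigma)>0$ and $\mathcal H(\Sigma\cap\partial I)=0$.

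**(A5)** $K$ is a Lipschitz probability density supported in $[-1,1]$. The kernel $L$ is an even $C^\infty$ probability density supported in the unit ball, with $L(0)>0$.

Each bandwidth is restricted separately: for some $\theta\in(0,1/2)$,
$$n^{\theta-1}\le h\le n^{-\theta},\qquad n^{\theta-1}\le g^d\le n^{-\theta}. \tag{3}$$
Put $\sigma=N^{-1/2}$ and $H=h+g+\sigma$.

We use the following conventions.

- A quantity is *small* if it is $O(n^{-b})$ for some $b=b(d,\theta)>0$.
- We put $\ell=\lceil n^\epsilon\rceil$. Here $\epsilon=\epsilon(d,\theta)>0$ is chosen so that each of the finitely many small quantities below is $o(\ell^{-100d})$.
- A quantity is *negligible* if, for every $A$, it is $O(n^{-A})$ once $a$ exceeds a threshold depending only on $A,d,\theta$ and the fixed integer $q$ in use. Polynomial multiples of negligible quantities are negligible.
- A member of a tuple $w_1,\dots,w_q$ is *isolated* if all other members are at distance more than $2g$ from it.

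The auxiliary bounds hold for large $n$ and for $a$ above a threshold of the kind just described. Constants $c,C>0$ may depend on $q$, $\theta$, the kernels and the law of the series. The empirical measure is $P_n$.

Our basic tool is the inequality of Volkonskii and Rozanov (1959); see also Fan and Yao (2003, Section 2.6).

**Lemma 3.1.** *Let $F_1,\dots,F_r$ be complex variables of modulus at most one that depend on successive stretches of the series, at distance at least $k$ from each other. Then $|E\prod F_l-\prod EF_l|\le16(r-1)\alpha(k)$.*

It has a standard consequence.

**Lemma 3.2.** *For $|\varphi|\le1$, $n'\le n$ and even $q$,*
$$\Big\|\sum_{j\le n'}\{\varphi(Z_j)-P\varphi\}\Big\|_q\le C\ell^{1/2}\big(\sqrt{n'P|\varphi|}+1\big).$$
*Hence $|(P_n-P)\varphi|\le\ell(\sqrt{P|\varphi|/n}+1/n)$, except with a probability that is negligible uniformly in $\varphi$.*

Next we split the first step into signal and noise. Define $\omega$ like $\hat\omega$, with $M=E\hat M$ in place of $\hat M$, and let
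$$\tilde p(w)=\frac1N\sum_j\hat\omega(w,W_j)p(W_j),\qquad \bar p(w)=g^{-d}E\,\omega(w,W_0)p(W_0),$$
$$\hat S(w)=\frac1N\sum_j\hat\omega(w,W_j)\zeta_j,\qquad S(w)=\frac1N\sum_j\omega(w,W_j)\zeta_j .$$
Thus $\hat p=\tilde p+\hat S$.

**Proposition 3.3.** *On an event $\Omega_n$ whose complement has negligible probability, the following hold uniformly, with deterministic bounds.*

(a) *Every ball of radius $r$ contains at most $C(nr^d+\ell^2)$ of the $W_j$.*

(b) *For each $k\ge0$, the derivatives of order $k$ of $\hat p$, $\hat\omega$ and $\omega$ are $O(g^{-k})$.*

(c) *$\tilde p-p$ and $\bar p-p$ are $o(g)$, their gradients are $o(1)$, and $\tilde p-\bar p=O(\ell\sigma g)$.*

(d) *$S$ and $g\nabla S$ are $O(\ell\sigma)$, while $\hat S-S$ and $g\nabla(\hat S-S)$ are $O(\ell^2\sigma^2)$.*

From now on $\kappa$ in (2) is any Lipschitz function with $|\kappa|\le K$. Let $\psi(w)=E(V_0\mid W_0=w)$ and
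$$\tilde T=\int_I\psi f\,\kappa_h(\hat p-x)\,dw,\qquad T_\infty=J(\psi)\int\kappa .$$
We write $T(Q)$ and $\tilde T(Q)$ for the sum and the integral restricted to a set $Q\subset I$. A superscript $+$ marks the case $V=1$, $\kappa=K$.

**Proposition 3.4.** *Partition $I$ into congruent cubes $Q$ with side of order $g/\ell$. Except with negligible probability, all of them satisfy*
$$|T(Q)-\tilde T(Q)|\le C\ell\Big\{\sqrt{\tilde T^+(Q)/(nh)}+1/(nh)\Big\}.$$

When $h$ is below $\sigma$, a Taylor expansion of $K$ around the true regressor is of no use. We work with characteristic functions instead. At low frequencies the noise is nearly Gaussian, with covariance
$$\Gamma(w,w')=nN^{-2}E\{\omega(w,W_0)\omega(w',W_0)\zeta_0^2\}.$$

**Proposition 3.5.** *There is a process $S^\circ$ with $\|S-S^\circ\|_\infty\le C\ell^{37}\sigma^2$ such that, for fixed $q$ and uniformly in $w_l\in I$ and $|t_l|\le\ell/\sigma$,*
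$$E\exp\Big\{\mathrm i\sum_{l=1}^q t_lS^\circ(w_l)\Big\}=\exp\Big\{-\frac12\sum_{l,l'}t_lt_{l'}\Gamma(w_l,w_{l'})\Big\}+O(\ell^{-4}). \tag{4}$$
*If $k$ of the points are isolated, then also*
$$E\prod_{l=1}^q\Big\{e^{\mathrm it_lS^\circ(w_l)}-e^{-t_l^2\Gamma(w_l,w_l)/2}\Big\}=O(\ell^{-4k}). \tag{5}$$

High frequencies contribute almost nothing, even jointly with the observations that the second step reuses.

**Proposition 3.6.** *Fix $q$, and let $j_l\in\{1,\dots,n\}$, $|\varphi_l|\le1$, $w_l\in I$ and $|t_l|\le n^5$. Then*
$$E\Big[\prod_{l=1}^q\varphi_l(Z_{j_l})\,e^{\mathrm it_l\hat p(w_l)}\Big]$$
*is uniformly negligible in each of two cases:*

(a) *some $w_l$ is isolated and has $|t_l|\ge\ell/\sigma$;*

(b) *$q=2$, $|w_1-w_2|\le2g$ and $|t_1+t_2|+|t_2||w_1-w_2|/g\ge\ell/\sigma$.*

Recall that $\xi_n\to0$ *quasi completely* if $\sum_nP(|\xi_n|>\delta)<\infty$ for all $\delta>0$. Our main result follows.

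**Theorem 3.7.** *There is a finite $a_0(d,\theta)$ with the following property. Assume (A1)–(A5) with $a\ge a_0$, let the bandwidths satisfy (3), and let $\hat m$ be $\hat m_{NW}$ or $\hat m_{LL}$.*

(i) *Let $\mathcal B_n$ be the set of pairs $(g,h)$ in (3) with $\min(g^d/h,\sigma/g)\le n^{-\theta}$. Then $\sup_{\mathcal B_n}|\hat m(x)-m(x)|\to0$ quasi completely.*

(ii) *If $nH^3\to\infty$, then $\hat m(x)\to m(x)$ in probability. For $d\ge2$ this covers all bandwidth sequences in (3).*

(iii) *Suppose $nH^3$ is bounded along a subsequence. Then $d=1$. Along that subsequence $g\asymp n^{-1/3}$, $h=O(g)$ and*
$$\liminf P(|\hat m(x)-y|<\delta)>0\quad\text{whenever }\ \min_\Sigma\mu<y<\max_\Sigma\mu,\ \ \delta>0 .$$

*In particular, if $\mu$ is not constant on $\Sigma$, then $\hat m(x)$ is consistent in probability if and only if $nH^3\to\infty$.*

Part (i) permits joint selection of the two bandwidths, for example by cross-validation.

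**Corollary 3.8.** *Assume (A1)–(A5) with $a\ge a_0(d,\theta/4)$. Select $(g,h)$ from the data by any rule, subject to (3) and $h\ge n^{\theta-d/(d+2)}$. Then both estimators converge to $m(x)$ quasi completely.*

## 4. Examples

### 4.1. Autoregressive yields

Let $(B_j)$ be a stationary Markov chain of order $d$ on $[0,1]$ with a transition density that is positive and continuously differentiable on $[0,1]^{d+1}$. Put $W_j=(B_{j-1},\dots,B_{j-d})$. Let $Y_j$ be a bounded continuous function of $W_j$, $B_j$ and an i.i.d. noise independent of the chain.

Doeblin's condition gives (A1) for every $a$, and (A2) is immediate. Given all later values, $B_{-d}$ has a density proportional to $f(W_0)$ times the transition density at $(W_0,B_0)$. Both factors lie between positive constants, so this density is bounded and (A3) follows. Theorem 3.7 thus applies at every $x$ satisfying (A4). Lagged yields may serve as instruments, and returns may be correlated with the yield innovations.

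### 4.2. A single bad exponent

Take independent observations with $W$ uniform on $[0,1]$ and $Y=W$. Let $B=(W-\frac12)^2+\zeta$, with $\zeta$ uniform on $[-1,1]$ and independent of $W$. At $x=1/16$ we have $\Sigma=\{1/4,3/4\}$ and $m(x)=1/2$.

Let $g=h=n^{-\gamma}$ with $0<\gamma<1$. By Theorem 3.7, both estimators are consistent for every $\gamma$ except $1/3$. At that exponent $g^2/h\to0$ and $ngh=(ng)^2h^3=n^{1/3}$, so the bandwidth conditions of Scholz et al. (2016) hold. Their independence assumption therefore cannot simply be omitted.

## 5. Concluding remarks and outlook

Informally, the first step has to preserve the weights $f/|\nabla p|$ in (1). If $\sigma\ll h$, its noise is invisible to the second kernel. If $\sigma\ll g$, it estimates the gradient correctly. If $\sigma\gg g$ or $d\ge2$, the fitted level set passes through many nearly independent windows, and the errors in the weights average out. In the remaining case finitely many windows determine the weights, which stay random.

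Outside the region in Theorem 3.7(i) we claim only convergence in probability. The exact region of quasi complete convergence, the best mixing exponent and rates of convergence are left open.

## Appendix A. Proofs

**Proof of Lemma 3.2.** Split the indices into residue classes modulo $k=\lceil\sqrt\ell\rceil$. By Lemma 3.1, the $q$th moment of the centred sum over one class differs from that for independent data by $O(n^q\alpha(k))$, which is negligible. For independent data, Rosenthal's (1970) inequality bounds this moment by $C\{(n'P|\varphi|)^{q/2}+n'P|\varphi|\}$. Minkowski's inequality gives the first claim. Markov's inequality with large $q$ gives the second. □

In particular, any given set $A$ satisfies, except with negligible probability,
$$P_n(A)\le2P(A)+2\ell^2/n. \tag{A.1}$$

**Proof of Proposition 3.3.** Apply (A.1) to balls with centres and radii on a grid of mesh $1/n$. This gives (a).

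With $u_j=(W_j-w)/g$, consider
$$\hat M(w),\qquad \frac1N\sum_j(LU)(u_j)\zeta_j,\qquad \frac1N\sum_j(LU)(u_j)\frac{p(W_j)-p(w)}g, \tag{A.2}$$
and $g$ times the gradients of the first two. All have Lipschitz constants $O(n^2)$. Lemma 3.2 on a grid of mesh $n^{-3}$ shows that each is uniformly within $C\ell\sigma$ of its mean. These events define $\Omega_n$.

The eigenvalues of $M(w)$ lie between positive constants, because $f\ge c$, $L(0)>0$ and $I$ is a cube. The same then holds for $\hat M$. By (a), derivatives of order $k$ of $\hat M$ are $O(g^{-k})$, as are those of $M$. This gives (b). Multiplying the last two vectors in (A.2) by $e_1^\top\hat M^{-1}$ or $e_1^\top M^{-1}$ gives (d) and the last claim of (c).

Both sets of weights reproduce affine functions. Subtract from $p$ its tangent plane at $w$, which leaves $o(g)$ on the window. The weights are $O(1)$ and their gradients are $O(1/g)$, so the rest of (c) follows. □

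**Proof of Proposition 3.4.** Work on $\Omega_n$. On a cube with centre $w_Q$, expand $\hat p$ in $(w-w_Q)/g$ to degree $\lceil3/\epsilon\rceil$. The coefficients are bounded and the remainder is $O(n^{-3})$. Round the coefficients to multiples of $n^{-3}$.

The resulting polynomial $\Pi$ belongs to a deterministic family of polynomial cardinality. Replacing $\hat p$ by $\Pi$ changes $T(Q)$, $\tilde T(Q)$ and $\tilde T^+(Q)$ by $O(n^{-3}h^{-2})=O(1/(nh))$. Now apply Lemma 3.2 to $V1_Q(W)\kappa(\{\Pi(W)-x\}/h)$, with a union bound over $Q$ and $\Pi$. □

**Proof of Proposition 3.5.** Let $\varphi,\varphi'$ be bounded centred functions of $(W,B)$, each vanishing unless $W$ lies in a ball of radius $g$. By (A3) and Lemma 3.1,
$$\sum_{k\ge1}|E\varphi(Z_0)\varphi'(Z_k)|\le C\sum_{k\ge1}\min\{g^{d+1},\alpha(k)\}\le C\ell g^{d+1}. \tag{A.3}$$

We use Bernstein's blocking. Take $R=\ell^{36}$ blocks of length $\lfloor n/R\rfloor-\ell$, separated by gaps of length $\ell$. Let $S^\circ$ be the part of $S$ coming from the blocks. It omits $O(R\ell)$ terms of size $O(\sigma^2)$.

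Let $\Delta_l$ be the contribution of the first block to $t_lS^\circ(w_l)$. It is centred, and Lemma 3.2 gives $\|\Delta_l\|_r=O(\ell^{-16})$ for each fixed $r$. For $z\in[0,1]^q$ put
$$\chi(z)=Ee^{\mathrm i\sum z_l\Delta_l},\qquad \mathcal Q(z)=\frac12\sum_{l,l'}z_lz_{l'}t_lt_{l'}\Gamma(w_l,w_{l'}),\qquad \Psi=R\log\chi+\mathcal Q .$$
Since $\chi\to1$ uniformly, derivatives of $\log\chi$ of order $r$ are $O(\ell^{-16r})$. For $r\ge3$, those of $\Psi$ are therefore $O(\ell^{36-16r})=O(\ell^{-4r})$.

At zero, $\Psi$ and its gradient vanish. By (A.3), its Hessian there is $O(\ell^2\{R\ell/n+\ell g\})=O(\ell^{-8})$. Taylor's formula now shows that $e^\Psi=1+O(\ell^{-8})$ on the cube, and that derivatives of $e^\Psi$ of order $r\le q$ are $O(\ell^{-4r})$.

By Lemma 3.1, $E\exp\{\mathrm i\sum z_lt_lS^\circ(w_l)\}$ differs negligibly from $\chi^R=e^{-\mathcal Q}e^\Psi$. This proves (4). Up to a negligible error, the left side of (5) equals
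$$\sum_{z\in\{0,1\}^q}(-1)^{q-\sum z_l}\,e^{\Psi(z)}\Big[e^{-\mathcal Q(z)}\prod_{l:z_l=0}e^{-t_l^2\Gamma(w_l,w_l)/2}\Big].$$
The bracket is at most one. It does not depend on the isolated coordinates, because $\Gamma(w,w')=0$ for $|w-w'|>2g$. Summing over these $k$ coordinates first gives a mixed difference of $e^\Psi$ of order $k$, which is $O(\ell^{-4k})$. □

The next lemma uses the telescoping expansion of Tikhomirov (1980); see also Götze and Hipp (1983). Here the successive factors are small in mean because a window is rarely visited. No bound on the frequency is needed.

**Lemma A.1.** *Let $\xi_j=\xi(W_j,B_j)$ be real and vanish unless $W_j$ lies in a given union of $q$ balls of radius $g$. Suppose $\lambda=E(1-\cos\xi_0)\ge\ell/n$. For $|\varphi_l|\le1$, the expectation $E[\prod_{l\le q}\varphi_l(Z_{j_l})\exp(\mathrm i\sum_{j\le n}\xi_j)]$ is uniformly negligible.*

*Proof.* Some $n'\ge n/(2q+2)$ consecutive indices avoid all $j_l$. Shift time so that they are $1,\dots,n'$. Let $F$ and $F'$ collect all earlier and all later factors. Put
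$$\Pi_k=F\exp\Big(\mathrm i\sum_{j=1}^k\xi_j\Big),\qquad \phi_k=E\Pi_k .$$

Fix an even integer $D$. For $D\ell\le k\le n'$ let
$$\delta_r=\exp\Big(\mathrm i\sum_{k-r\ell<j\le k-(r-1)\ell}\xi_j\Big)-1 .$$
Iterating $\Pi_{k-(r-1)\ell}=(1+\delta_r)\Pi_{k-r\ell}$ gives
$$\Pi_k=\sum_{r=0}^{D-1}\delta_1\cdots\delta_r\,\Pi_{k-(r+1)\ell}+\delta_1\cdots\delta_D\,\Pi_{k-D\ell}.$$
We have $E|\delta_r|\le C\ell g^d$. Apply Lemma 3.1 to the terms of the sum, and to the odd-numbered $|\delta_r|$ in the remainder. For any $G$ with $|G|\le2$ that depends only on times after $k$, this yields
$$EG\Pi_k=\sum_{r=0}^{D-1}E(G\delta_1\cdots\delta_r)\,\phi_{k-(r+1)\ell}+O(\varepsilon_n),\qquad \varepsilon_n=\alpha(\ell)+(\ell g^d)^{D/2}. \tag{A.4}$$

For $k<n'$ take $G=e^{\mathrm i\xi_{k+1}}-1$, so that the left side is $\phi_{k+1}-\phi_k$. The coefficients $c_r=E(G\delta_1\cdots\delta_r)$ do not depend on $k$. Since $E|G|^2=2\lambda$ and $P(G\ne0)\le Cg^d$,
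$$\operatorname{Re}c_0=-\lambda,\qquad |c_0|^2\le C\lambda g^d,\qquad \lambda\le|c_0|\le Cg^d .$$
For $j\le k$, (A3) gives $E|G|^21(\xi_j\ne0)\le Cg\lambda$. By the Cauchy–Schwarz inequality, $E|G||e^{\mathrm i\xi_j}-1|\le Cg^{1/2}\lambda$. Hence $|c_r|\le C\ell g^{1/2}\lambda=o(\lambda)$ for $r\ge1$.

For $k\ge(D+1)\ell$, let $\phi_k^*$ be the maximum of $|\phi_j|$ over $k-(D+1)\ell\le j\le k$. Summing (A.4) over $\ell$ steps gives
$$|c_0(\phi_k-\phi_{k-\ell})|\le2\ell|c_0|^2\phi_k^*+O(\varepsilon_n)=o(\lambda)\phi_k^*+O(\varepsilon_n).$$
Also $|1+c_0|\le1-3\lambda/4$. Therefore
$$|\phi_{k+1}|\le(1-3\lambda/4)|\phi_k|+(\lambda/8)\phi_k^*+C\varepsilon_n .$$
As $\ell\lambda\to0$, we have $(1-\lambda/2)^{(D+1)\ell}\ge1/2$. Induction then gives $|\phi_k|\le2(1-\lambda/2)^k+2C\varepsilon_n/\lambda$.

Finally, use (A.4) with $k=n'$ and $G=F'$. The expectation in the lemma is $O(e^{-c\ell}+n\varepsilon_n)$, and $D$ is arbitrary. □

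**Proof of Proposition 3.6.** Put $u(y)=\sum_lt_l\hat\omega(w_l,y)$, so that $\sum_lt_l\hat p(w_l)=N^{-1}\sum_ju(W_j)B_j$. We first show that, on $\Omega_n$,
$$|u|\ge c\ell/\sigma\quad\text{on a subset of } I \text{ of volume at least } cg^d. \tag{A.5}$$

In case (a), the identity $N^{-1}\sum_j\hat\omega(w_l,W_j)=1$ has $O(N)$ nonzero terms. Thus $|\hat\omega(w_l,\cdot)|\ge c$ somewhere in $I$. Its Lipschitz constant is $O(1/g)$, and the other weights vanish on its support. This gives (A.5).

In case (b), let $b=|t_1+t_2|+|t_2||w_1-w_2|/g$. Reproduction of affine functions gives
$$\frac1N\sum_ju(W_j)\,U\Big(\frac{W_j-w_1}g\Big)=\binom{t_1+t_2}{t_2(w_2-w_1)/g},$$
so $\max_I|u|\ge cb$. Moreover,
$$u=(t_1+t_2)\hat\omega(w_1,\cdot)+t_2\{\hat\omega(w_2,\cdot)-\hat\omega(w_1,\cdot)\}$$
has Lipschitz constant $O(b/g)$ by Proposition 3.3(b). Again (A.5) follows.

It remains to remove the randomness of $u$. Fix a large $A$. Let $\eta(y)\in\mathbb Z^k$, $k=q(d+1)^2$, list the integer parts of the entries of $n^A(LUU^\top)((y-w_l)/g)$ for $l\le q$. The vector $\mathcal V=\sum_j\eta(W_j)$ takes polynomially many values. It determines every $\hat M(w_l)$ up to $O(n^{1-A})$.

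For each value $z$ attained on $\Omega_n$, fix one realisation $u_z$ of $u$ on $\Omega_n\cap\{\mathcal V=z\}$. On this event $\|u-u_z\|_\infty=O(n^{6-A})$. Also
$$1(\mathcal V=z)=(2\pi)^{-k}\int_{[-\pi,\pi]^k}e^{\mathrm is^\top(\mathcal V-z)}ds .$$
Up to $2P(\Omega_n^c)+O(n^{7-A})$, our expectation is therefore a sum over $z$ of averages over $s$ of expectations as in Lemma A.1, multiplied by factors of modulus one. The function in that lemma is now deterministic:
$$\xi(W,B)=u_z(W)B/N+s^\top\eta(W).$$

A bounded variable $B$ with bounded density satisfies
$$E\{1-\cos(bB+b')\}\ge c\min(1,b^2)\quad\text{for all real } b,b'.$$
Indeed, for $b\ne0$, the probability that $bB+b'$ is within $\delta\min(1,|b|)$ of $2\pi\mathbb Z$ is at most $C\delta$. Conditioning on $W_0$ and using (A.5), we get $\lambda\ge cg^d\min(1,\ell^2/N)=c\ell^2/n$, uniformly in $z$ and $s$. Lemma A.1 applies, and $A$ is arbitrary. □

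We also need a stable form of the coarea formula. Let $\gamma_b$ be the $N(0,b^2)$ density.

**Lemma A.2.** *Let $p_n\to p$ in $C^1(I)$. For large $n$, the part of $\{|p_n-x|\le b\}$ in any ball of radius $r$ has volume at most $Cbr^{d-1}$. If $\psi$ is continuous and $k_n$ is $\kappa_h$, or $\kappa_h*\gamma_{b\sigma}$ with fixed $b>0$, then*
$$\int_I\psi f\,k_n(p_n-x)\,dw\to J(\psi)\int\kappa .$$

*Proof.* Away from $\Sigma$, $|p_n-x|\ge c$. Cover $\Sigma$ by finitely many boxes in $I$, on each of which one partial derivative of $p$, say the first, stays away from zero. Substituting $u=p_n(w)-x$ for the first coordinate gives the volume bound.

After a partition of unity, the same substitution turns the integral over a box into $\int k_n(u)J_n(u)\,du$. Here $J_n(u)$ integrates $\psi f/|\partial_1p_n|$ on $\{p_n=x+u\}$ over the other coordinates. The $J_n$ are uniformly bounded. If $u_n\to0$, the integrands of $J_n(u_n)$ converge, except possibly on the projection of $\Sigma\cap\partial I$, which is null. Bounded convergence finishes the proof. □

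**Proof of Theorem 3.7.** Both estimators are functions of statistics of the form (2). These functions are continuous at the limits $T_\infty$ and equal $m(x)$ there, because $J(1)>0$ and $\int u^2K>(\int uK)^2$. For consistency it thus suffices to prove $T\to T_\infty$.

We say that convergence is *strong* if the error has a deterministic $o(1)$ bound except with negligible probability. We split the bandwidth sequence into subsequences as needed. We also shrink $\Omega_n$ to include the event of Proposition 3.4 and the polynomially many uses of Lemma 3.2 below.

*Step 1: large $h$.* Suppose $h\ge\ell^2\sigma$. On $\Omega_n$ we have $\|\hat p-\bar p\|_\infty\le C\ell\sigma$. Replacing $\hat p$ by $\bar p$ changes $T$ by at most
$$C\ell\sigma h^{-2}P_n(|\bar p-x|\le2h)=O(1/\ell).$$
Lemmas 3.2 and A.2 then give $T\to T_\infty$ strongly.

From now on $h<\ell^2\sigma$. Put
$$\mathcal T=\{w\in I:|\bar p(w)-x|\le2\ell^2\sigma\},\qquad \rho=g^d/(g+\sigma).$$
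On $\Omega_n$, only $\mathcal T$ contributes to $T$ and $\tilde T$. Lemma A.2 and (A.1), applied to a grid of balls of radius $4g$, show that every ball $\mathcal O$ of radius $3g$ satisfies
$$\operatorname{vol}\mathcal T+P_n(\mathcal T)\le C\ell^2\sigma,\qquad \operatorname{vol}(\mathcal T\cap\mathcal O)\le C\ell^2\sigma\rho,\qquad P_n(\mathcal T\cap\mathcal O)\le C\ell^2(\sigma\rho+1/n). \tag{A.6}$$

*Step 2: one instrument.* If $d=1$, then $\Sigma$ is finite and $\mathcal T$ meets $O(\ell^3(1+\sigma/g))$ of the cubes in Proposition 3.4. By the Cauchy–Schwarz inequality, on $\Omega_n$,
$$|T-\tilde T|\le C\big(\sqrt{\tau\tilde T^+}+\tau\big),\qquad \tau=\frac{\ell^5(1+\sigma/g)}{nh}. \tag{A.7}$$
If $\sigma/g$ is small, then $\tau\to0$, and $\hat p\to p$ in $C^1$ uniformly on $\Omega_n$. Lemma A.2 gives $T\to T_\infty$ strongly.

*Step 3: low frequencies.* Let $\hat\kappa(t)=\int\kappa(u)e^{-\mathrm itu}du$. As $\kappa'\in L^2$, we have $\int_{|t|>b}|\hat\kappa|\le Cb^{-1/2}$. Therefore, uniformly in $u$,
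$$\kappa_h(u)=\frac1{2\pi}\int_{|t|\le n^5}\hat\kappa(ht)e^{\mathrm itu}dt+O(1/n). \tag{A.8}$$
Define
$$\Phi(t)=\frac1n\sum_jV_j1_{\mathcal T}(W_j)e^{\mathrm it(\hat X_j-x)},\qquad \Phi_0(t)=\int_{\mathcal T}\psi f\,e^{\mathrm it(\bar p-x)-t^2\Gamma(w,w)/2}dw .$$
Let $T_{\rm lo}=(2\pi)^{-1}\int_{|t|\le\ell/\sigma}\hat\kappa(ht)\Phi(t)\,dt$, and define $T_0$ likewise from $\Phi_0$. By (A.6), $|T_{\rm lo}|\le C\ell^3$ on $\Omega_n$.

We first show that
$$T_0\to T_\infty. \tag{A.9}$$
Write $\Gamma(w,w)=\sigma^2\varsigma_n(w)^2$. The function $\varsigma_n$ lies between positive constants, since $v\ge c$ by (A2) and $g^{-d}E\omega(w,W_0)=1$. In the interior of $I$, $\varsigma_n^2\to(v/f)\int L^2$ locally uniformly. Gaussian tails allow us to drop the restrictions on $t$ and then on $w$, so
$$T_0=\int_I\psi f\,(\kappa_h*\gamma_{\sigma\varsigma_n(w)})(\bar p(w)-x)\,dw+o(1).$$

Let $b_*=2\sup_{n,w}\varsigma_n(w)$. For $b,b'$ between the bounds of $\varsigma_n$,
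$$\gamma_{\sigma b}\le C\gamma_{\sigma b_*},\qquad |\gamma_{\sigma b}-\gamma_{\sigma b'}|\le C|b-b'|\gamma_{\sigma b_*}.$$
Given $\delta>0$, choose a finite continuous partition of unity with one member $\vartheta_0$ that covers $\partial I$ and has $J(\vartheta_0)<\delta$. Arrange that, on the support of each other member, $\varsigma_n$ is eventually within $\delta$ of a constant. Lemma A.2, applied to each piece, gives $\limsup|T_0-T_\infty|\le C\delta$. This proves (A.9).

Now suppose $\rho$ is small. We show that $T_{\rm lo}-T_0\to0$ strongly. Partition $I$ into cubes $Q$ with side of order $g/\ell^6$ and centres $w_Q$. On $\Omega_n$, for $w\in Q$ and $|t|\le\ell/\sigma$, both $t\{\hat p(w)-\bar p(w)\}$ and $tS^\circ(w)$ are within $O(\ell^{-4})$ of $tS(w_Q)$.

In $\Phi$, replace $\hat p-\bar p$ by $S(w_Q)$ on each cube. Apply Lemma 3.2 to $V1_{Q\cap\mathcal T}e^{\mathrm it(\bar p-x)}$, with $t$ on a grid of mesh $n^{-2}$. Passing from $P_n$ to $P$ costs at most
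$$C\ell\sum_Q\Big\{\sqrt{P(Q\cap\mathcal T)/n}+1/n\Big\}\le C\ell^{6d+2}\sigma^{3/2},$$
since there are $O(\ell^{6d}n\sigma^2)$ cubes. Hence, uniformly for $|t|\le\ell/\sigma$,
$$\Phi(t)=\Phi_1(t)+O(\sigma\ell^{-2}),\qquad \Phi_1(t)=\int_{\mathcal T}\psi f\,e^{\mathrm it(\bar p-x+S^\circ)}dw .$$

For a finite measure $\nu$, write $|\nu|$ for its mass and $\nu_*$ for the supremum of the masses of closed balls of radius $2g$. Then
$$\nu^{\otimes q}\{\text{exactly }k\text{ points are isolated}\}\le C|\nu|^{(q+k)/2}\nu_*^{(q-k)/2}. \tag{A.10}$$
To see this, join points at distance at most $2g$ and integrate along a spanning forest. The forest has at least $(q-k)/2$ edges.

For even $q$, expand $E|\Phi_1(t)-\Phi_0(t)|^q$. Use (5) with $t_l=\pm t$, and (A.10) for Lebesgue measure on $\mathcal T$. This gives
$$\|\Phi_1(t)-\Phi_0(t)\|_q\le C\ell^2\sigma(\ell^{-4}+\rho^{1/2})\le C\sigma\ell^{-2}.$$
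Integration over $|t|\le\ell/\sigma$ leaves $O(1/\ell)$ in $L^q$. Markov's inequality at level $\ell^{-1/2}$, with large $q$, proves the claim.

*Step 4: high frequencies.* Keep $\rho$ small. Let $\kappa^{\rm hi}$ be the part of the integral in (A.8) with $|t|>\ell/\sigma$. It is real, has Lipschitz constant $O(n^6)$, and satisfies $|\kappa^{\rm hi}|\le K_h+C\ell/\sigma$. Round $W_j$ to $W_j'$ on a grid in $I$ of mesh $n^{-8}$, and set
$$T_{\rm hi}=\frac1n\sum_jV_j1_{\mathcal T}(W_j)\,\kappa^{\rm hi}(\hat p(W_j')-x).$$
On $\Omega_n$ we have $T=T_{\rm lo}+T_{\rm hi}+O(1/n)$.

Let $\nu=\nu_1+\nu_2$, where
$$\nu_1=\frac1n\sum_j1_{\mathcal T}(W_j)K_h(\hat p(W_j')-x)\,\delta_{W_j'},\qquad \nu_2=\frac{\ell}{n\sigma}\sum_j1_{\mathcal T}(W_j)\,\delta_{W_j'} .$$
These measures have polynomially bounded mass, so $\Omega_n^c$ contributes negligibly to their moments. On $\Omega_n$, (A.6) gives
$$|\nu|\le|T_{\rm hi}^+|+C\ell^3,\qquad (\nu_2)_*\le\ell^{-5}.$$

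For even $q$, expand $ET_{\rm hi}^q$ and split each term according to the grid values of $W'_{j_1},\dots,W'_{j_q}$. By Proposition 3.6(a), tuples with an isolated point have a negligible total. Thus
$$ET_{\rm hi}^q\le CE\,\nu^{\otimes q}\{\text{no point is isolated}\}+\text{negligible}. \tag{A.11}$$
In two situations we deduce
$$\|T_{\rm hi}\|_q^2\le C\ell^{-5}\big(\|T_{\rm hi}^+\|_q+\ell^3\big). \tag{A.12}$$
Applied first to $T_{\rm hi}^+$ and then to $T_{\rm hi}$, this yields $\|T_{\rm hi}\|_q=O(1/\ell)$.

(a) Suppose $\min(g^d/h,\sigma/g)$ is small. On $\Omega_n$ we always have $(\nu_1)_*\le Cg^d/h$. If $\sigma/g$ is small, Proposition 3.4 and Lemma A.2 with $p_n=\hat p$ also give
$$(\nu_1)_*\le C\{g^{d-1}+\ell^{d+2}/(nh)\},$$
where $g^{d-1}\le2\rho$. Either way $\nu_*\le2\ell^{-5}$. By (A.10) and (A.11), inequality (A.12) holds for every even $q$. Hence $T\to T_\infty$ strongly.

(b) Suppose $g^d/\sigma$ is small, and take $q=2$. The terms in (A.11) involving $\nu_2$ are at most $CE\{|\nu|(\nu_2)_*\}$, as (A.12) requires.

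For $\nu_1\otimes\nu_1$, fix indices $j,k$ and grid points $w_1,w_2$ at distance $r\le2g$. Let $A=\{W_j\in\mathcal T,\ W_j'=w_1,\ W_k'=w_2\}$. Insert (A.8) twice. By Proposition 3.6(b), only frequencies with $|t_1+t_2|<\ell/\sigma$ and $|t_2|r<\ell g/\sigma$ matter. Since $\hat K$ is bounded and integrable, up to a negligible error,
$$E\,1_AK_h(\hat p(w_1)-x)K_h(\hat p(w_2)-x)\le CP(A)\Big\{\frac\ell\sigma\min\Big(\frac{\ell g}{\sigma r},\frac1h\Big)+\frac1{nh}\Big\}.$$

On $\Omega_n$, apply Proposition 3.3(a) to the ball of radius $1/n$ around $W_j'$ and to dyadic shells outside it. This gives
$$\frac1n\sum_{k:|W_k'-W_j'|\le2g}\min\Big(\frac{\ell g}{\sigma|W_k'-W_j'|},\frac1h\Big)\le C\log n\,\Big(\frac{\ell g^d}\sigma+\frac{\ell^2}{nh}\Big).$$
By (A.6), the contribution of $\nu_1\otimes\nu_1$ to (A.11) is therefore
$$O\big(\ell^6\{g^d/\sigma+1/(nh)\}\big)=O(\ell^{-2}).$$
So (A.12) holds with $q=2$, and $T\to T_\infty$ in probability.

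*Step 5: proof of (i), and reduction of (ii).* Suppose $\min(g^d/h,\sigma/g)$ is small and $h<\ell^2\sigma$. If $d\ge2$, then $\rho\le g$ is small. If $d=1$, either Step 2 applies or $\rho\le\ell^2g/h$ is small. Steps 1–4 thus give strong convergence along every sequence for which the minimum is small.

Choose an $n^{-10}$-net of $\mathcal B_n$ with $O(n^{20})$ points, and fix $\delta>0$. Apply the preceding result to the worst net point for each $n$. For $a\ge a_0$, this gives $P(|T-T_\infty|>\delta)+P(\Omega_n^c)=O(n^{-22})$ uniformly on the net.

On the event $\Omega_n$ of a net point, moving the bandwidths by $n^{-10}$ changes $\hat M$ and $\hat p$ by $O(n^{-8})$, and $T$ by $O(n^{-6})$. A union bound proves (i).

For (ii) we may now assume $\min(g^d/h,\sigma/g)>n^{-\theta/24}$, so that $H\le3n^{\theta/12}\sigma$. If $nH^3\ge n^{\theta/2}$, then
$$\rho\le g^d/\sigma=(n\sigma^3)^{-1}\le27n^{-\theta/4},$$
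and Step 4(b) applies.

It remains to treat $nH^3<n^{\theta/2}$, which includes (iii). As $H^{d+2}\ge g^d\sigma^2=1/n$, we have $nH^3\ge n^{1/4}$ for $d\ge2$. Hence $d=1$ and
$$nH^3=(H/g)(H/\sigma)^2. \tag{A.13}$$
In particular $H/g\le n^{\theta/2}$, so $\tau\to0$ in (A.7). It suffices to study $\tilde T$. Write $\Sigma=\{w_1,\dots,w_k\}\subset(0,1)$.

*Step 6: a Gaussian limit.* Let $\mathbb B$ be the separable Banach space of $C^1$ functions $G$ on $\mathbb R$ for which $(|G(s)|+|G'(s)|)/(1+|s|)$ vanishes at infinity. Its norm is the supremum of this ratio. Take a smooth $\vartheta$ with compact support in $(0,1)$ that equals one near $\Sigma$. For $y_n\to w_j$, put
$$G_n(s)=\sigma^{-1}(\vartheta S)(y_n+gs).$$

By (A.3), $G_n$, $G_n'$ and $G_n''$ have uniformly bounded second moments. Thus
$$E\int\{G_n^2+(G_n')^2+(G_n'')^2\}(1+|s|)^{-3/2}ds\le C .$$
Sets on which this integral is bounded are relatively compact in $\mathbb B$, by Sobolev's inequality on unit intervals and the Arzelà–Ascoli theorem. So $(G_n)$ is tight.

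By (4), it converges in law to a centred Gaussian process $G_j$ with covariance
$$\frac{v(w_j)}{f(w_j)}\int L(u-s)L(u-s')\,du .$$
For finitely many centres $y_n$ whose mutual distances divided by $g$ diverge, (4) gives joint convergence to independent limits. By Proposition 3.3(d), all this also holds with $\hat S$ in place of $S$.

*Step 7: the case $H/g\to\infty$.* By linearity we may take $\kappa\ge0$ and any continuous $\psi\ge0$ in $\tilde T$. Use (A.8), together with Proposition 3.6(a) and (4) for $q=1$. They give $E\tilde T(\mathcal T)=T_0+O(1/\ell)$, which tends to $T_\infty$ by (A.9).

Now $\tilde T(\mathcal T)$ is nonnegative and equals $\tilde T$ on $\Omega_n$. As in Scheffé's lemma, it is therefore enough to prove $P(\tilde T<T_\infty-\delta)\to0$ for every $\delta>0$.

Pass to a subsequence with $h/H\to c_1$ and $\sigma/H\to c_2=1-c_1$. Define
$$\Lambda_{j,n}(z)=H\int_0^1\kappa_h\{\hat p(w_j+Hz+gs)-x\}\,ds .$$
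By Step 6 and Proposition 3.3(c), the process $\{\hat p(w_j+Hz+g\,\cdot)-x\}/H$ converges in law in $C^1[0,1]$ to $F_z=p'(w_j)z+c_2G_j$. The processes for two distinct values of $z$ are asymptotically independent.

For almost every $z$, the extended continuous mapping theorem shows that $\Lambda_{j,n}(z)$ converges in law to
$$\Lambda_j(z)=\begin{cases}\displaystyle\int_0^1\kappa_{c_1}(F_z(s))\,ds,&c_1>0,\\[2mm] \displaystyle\Big(\int\kappa\Big)\sum_{s\in[0,1]:\,F_z(s)=0}|G_j'(s)|^{-1},&c_1=0.\end{cases}$$
In the second case we use the theorems of Sard and Fubini: for almost every $z$, almost surely all zeros of $F_z$ in $[0,1]$ are simple and interior.

In both cases a change of variables gives $\int\Lambda_j(z)\,dz=|p'(w_j)|^{-1}\int\kappa$ almost surely. For $c_1=0$ this uses that each $G_j'(s)$ is a nondegenerate normal variable.

For fixed $b>0$,
$$\tilde T\ge\sum_j\{(\psi f)(w_j)-o(1)\}\int_{-b}^b\min\{\Lambda_{j,n}(z),b\}\,dz .$$
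By pairwise asymptotic independence and bounded convergence, each integral tends in $L^2$ to $\int_{-b}^bE\min\{\Lambda_j(z),b\}\,dz$. As $b\to\infty$, the resulting lower bound increases to $T_\infty$. This proves (ii) when $H/g\to\infty$.

*Step 8: the case $H=O(g)$.* Pass to a subsequence with $\sigma/g\to c_0<\infty$. By (A.13), $c_0=0$ in part (ii). In part (iii), (A.13) forces $H\asymp g\asymp\sigma\asymp n^{-1/3}$, so the present case applies with $c_0>0$.

Choose any slopes $b_j\ne0$ with the signs of $p'(w_j)$. Let $b$ be the smallest of all $|b_j|$ and $|p'(w_j)|$. Fix $s_0\ge1$ with $bs_0>2h/g$ for all $n$, and put
$$\varphi_j(s)=\{b_j-p'(w_j)\}\,s\,1(|s|\le s_0+1).$$
Since $L$ is an even density on $[-1,1]$, the function $p'(w_j)s+(L*\varphi_j)(s)$ equals $b_js$ on $[-s_0,s_0]$. Elsewhere it has the sign of $b_js$ and modulus at least $b|s|$.

For sufficiently small $\delta>0$, consider the event
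$$A_n=\Omega_n\cap\Big\{\max_j\big\|g^{-1}(\vartheta\hat S)(w_j+g\,\cdot)-L*\varphi_j\big\|_{\mathbb B}<\delta\Big\}.$$
Take $r_0$ so small that, within distance $r_0$ of each $w_j$, we have $\vartheta=1$ and $|p'-p'(w_j)|<b/4$. By Proposition 3.3(c), on $A_n$ and for large $n$, the function $s\mapsto\{\hat p(w_j+gs)-x\}/g$ has two properties:

- On $[-s_0,s_0]$ its derivative is $b_j+O(\delta)+o(1)$.
- For $s_0\le|s|\le r_0/g$ it has the sign of $b_js$ and modulus at least $b|s|/2>h/g$.

Outside these neighbourhoods, $|\hat p-x|\ge c$. Thus $\hat p$ crosses $[x-h,x+h]$ exactly once near each $w_j$ and nowhere else. Substitution and (A.7) give, on $A_n$,
$$T=\Big(\int\kappa\Big)\sum_j\frac{(\psi f)(w_j)}{|b_j|}+O(\delta)+o(1). \tag{A.14}$$

If $c_0=0$, take $b_j=p'(w_j)$. Then $\varphi_j=0$, and $P(A_n)\to1$ by Step 6. Letting $\delta\to0$ completes (ii).

If $c_0>0$, then $L*\varphi_j$ lies in the Cameron–Martin space $\{L*\varphi:\varphi\in L^2\}$ of $c_0G_j$. The support of a centred Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). Independence of the $G_j$ and the portmanteau theorem give $\liminf P(A_n)>0$. By (A.14), on $A_n$ both estimators equal
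$$\frac{\sum_j\mu(w_j)f(w_j)/|b_j|}{\sum_jf(w_j)/|b_j|}+O(\delta)+o(1).$$
A suitable choice of the $|b_j|$ makes this ratio any given $y$ strictly between $\min_\Sigma\mu$ and $\max_\Sigma\mu$. Every subsequence has a further one to which the argument applies, so (iii) follows. □

**Proof of Corollary 3.8.** If $g^d\le n^{\theta/2-d/(d+2)}$, then $g^d/h\le n^{-\theta/2}$. Otherwise $\sigma/g=(ng^{d+2})^{-1/2}\le n^{-\theta/4}$. Apply Theorem 3.7(i) with $\theta/4$ in place of $\theta$. □
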